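# Broximal Gradient Descent in General Norms: Convergence from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richtárik and Qian established convergence rates for Broximal Gradient Descent in an arbitrary norm, for convex objectives and under a constrained Polyak–Łojasiewicz (PL) inequality. We give a shorter proof of their guarantees, with the same hypotheses, radii, and constants. Their comparator inequality and their stationarity certificate both follow from one estimate, taken before and after an application of the triangle inequality. Subdifferential calculus, tangent cones, and the minimax theorem are therefore unnecessary. Their two longest rate arguments reduce to comparing the objective gap with the current radius. The proof also shows that harmonic radii give an $O(1/K)$ rate when the solution set is bounded, and that warm-started halving needs the PL inequality only on the initial level set.

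## 1. Introduction

Consider the problem
$$\min_{x\in C}f(x)$$
for a differentiable function $f$ and a closed convex set $C$ in a finite-dimensional real normed space $(\mathsf E,\|\cdot\|)$. Broximal Gradient Descent solves a linear problem on a ball at each step.

**Algorithm 1.1 (BroxGD).** Starting from $x_0\in C$, with radii $r_k>0$, choose
$$x_{k+1}\in\operatorname*{arg\,min}_{u\in C,\ \|u-x_k\|\le r_k}\langle\nabla f(x_k),u-x_k\rangle .\tag{1.1}$$

**The question.** Richtárik and Qian [1] do not single out one main theorem. Their main result is the list of guarantees in their Table 1, and we prove the whole list.

Their proof follows two routes. The convex route compares the output with a point on a segment. The nonconvex route derives optimality conditions for (1.1) from the subdifferential sum rule and the normal cone of a level set. It also uses tangent cones and Sion's minimax theorem to justify the stopping test. The longest arguments concern radii that use no problem constant [1, Theorem 3.9] and warm-started halving [1, Theorem 4.6 and Corollary 4.7]. We ask how much of this work is needed.

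**Contributions.** Table 1 locates each guarantee. There are three simplifications.

1. *One route replaces two.* The segment comparison already implies the stationarity certificate, by the triangle inequality and one separating hyperplane. It also justifies the stopping test. This replaces [1, Lemmas 2.7 and 2.8].
2. *A maximum principle replaces the schedule-specific inductions.* If $1/r_k$ grows slowly, then $\Delta_k/r_k$, where $\Delta_k$ is the objective gap, cannot increase beyond a fixed threshold (Lemma 3.2). This gives the $O(1/K)$ and $O(\log K/K)$ rates with their exact constants. No separate invariance lemma is needed.
3. *One invariant handles the warm start.* A rejection bounds the gap by a multiple of the squared radius, and doubling the radius preserves that bound. This replaces both the separate analysis of later capped steps and the induction for the radius floor.

The strongly convex and prescribed PL cases also become shorter. For Theorems 3.1, 3.7, and 4.1, the deductions in [1] from the one-step estimates are already brief. We include them for completeness and claim no new idea there.

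*Table 1. The guarantees of [1] and where they are proved below.*

| Setting | Guarantee | In [1] | Here |
|---|---|---|---|
| convex | value convergence, escape, $O(K^{-1/3})$ | Thm. 3.1, Cors. 3.2, 3.4 | Thm. 3.1 |
| + distance bound | $\tilde O(LD^2/\varepsilon)$, $O(1/K)$, $O(\log K/K)$ | Cors. 3.7, 3.8, Thm. 3.9 | Thm. 3.4 |
| strongly convex | linear rate | Thm. 3.11 | Thm. 3.6 |
| power growth | envelopes, finite length | Thm. 3.13 | Thm. 3.7 |
| nonconvex | $O(K^{-1/2})$ stationarity | Thm. 4.1 | Thm. 4.1 |
| + PL, prescribed radii | linear rate | Thm. 4.3 | Thm. 4.3 |
| + PL, halving | $O(\log(1/\varepsilon))$ updates or calls | Thms. 4.4, 4.6, Cor. 4.7 | Thm. 4.5 |

**Related work.** The update goes back to Ferris and Zavriev [2]. Its Euclidean theory is developed in [3], and the version that minimizes $f$ itself over a general ball is studied in [4]. Kovalev [5] proved the stationarity rate and the $\tilde O(LD^2/\varepsilon)$ bound on bounded domains. The certificate (2.6) is stated in [1] and is implicit in his argument. We know of no proof of the full list other than that of [1].

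The segment comparison is standard and is used in [1]. Our passage from it to the certificate is in the spirit of exact penalization [6]. Lemma 3.2 is an estimate of Chung's type [7]; see [8] for general schedules. In the Euclidean norm, Kolzenburg and Richtárik [9] maintain an invariant between radius and gap for a short-step method under convexity and quadratic growth. Qian and Richtárik [10] use the alternative that a Euclidean step either decreases the objective sufficiently or ends at a small gap. The amortized count of rejected calls follows Nesterov [11]. No result of these papers is assumed below.

**Organization.** Section 2 analyzes one step. Sections 3 and 4 treat convex and nonconvex objectives, and Section 5 records what is left open.

## 2. One step: comparison and certificate from the same inequality

The first assumption holds throughout. The second is used only for nonconvex objectives.

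**Assumption 2.1 (geometry and upper model).** The set $C$ is nonempty, closed, and convex, $f$ is differentiable on a neighborhood of $C$, and for some $L>0$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad(x,y\in C).\tag{2.1}$$

**Assumption 2.2 (Lipschitz gradient).** The function $f$ is bounded below on $C$, and $\|\nabla f(y)-\nabla f(x)\|_*\le L\|y-x\|$ on $C$, where $\|\cdot\|_*$ is the dual norm.

Write $f_\star:=\inf_Cf$, let $X_\star$ be the set of minimizers, and put $\Delta(x):=f(x)-f_\star$ and $\Delta_k:=\Delta(x_k)$ when $f_\star$ is finite. Stationarity is measured by
$$s(y):=\inf_{n\in N_C(y)}\|\nabla f(y)+n\|_*,\qquad N_C(y):=\{n:\langle n,z-y\rangle\le0\ \text{ for all }z\in C\}.$$

For one oracle call (1.1) with center $x$, radius $r$, and any output $q$, put
$$g:=\nabla f(x),\qquad d:=\langle g,x-q\rangle\ge0 .$$
Along a run, $d_k$ denotes the value of $d$ at update $k$. By (2.1),
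$$f(q)\le f(x)-d+\tfrac L2r^2.\tag{2.2}$$
Under Assumption 2.2, integration along a segment gives both (2.1) and the reverse estimate
$$f(x)\le f(q)+d+\tfrac L2r^2.\tag{2.3}$$

**Lemma 2.3 (one-step inequality).** *For every $z\in C$,*
$$\langle g,x-z\rangle\ \le\ \frac dr\max\{r,\|z-x\|\}\ \le\ d+\frac dr\|z-q\|.\tag{2.4}$$

*Proof.* Let $M:=\max\{r,\|z-x\|\}$. The point $x+(r/M)(z-x)$ is feasible in (1.1), so $(r/M)\langle g,x-z\rangle\le d$. Since $\|q-x\|\le r$, we also have $M\le r+\|z-q\|$. ∎

The first bound in (2.4) gives the comparison, and the second gives the certificate.

**Corollary 2.4 (comparison).** *If $f$ is convex on $C$, $z\in C$, and $M\ge\max\{r,\|z-x\|\}$, then*
$$f(q)-f(z)\le\Bigl(1-\frac rM\Bigr)\bigl(f(x)-f(z)\bigr)+\frac L2r^2.\tag{2.5}$$

*Proof.* Insert $f(x)-f(z)\le\langle g,x-z\rangle\le dM/r$ into (2.2). ∎

For the certificate we use the basic separation theorem [12, Theorem 3.4(a)]. If $S$ and $Q$ are disjoint nonempty convex sets and $Q$ is open, there are a linear functional $\phi$ and a number $\beta$ with $\phi\le\beta$ on $S$ and $\phi>\beta$ on $Q$.

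**Corollary 2.5 (certificate).** *Under Assumption 2.2,*
$$s(q)\le Lr+d/r.\tag{2.6}$$

*Proof.* Subtracting $d=\langle g,x-q\rangle$ from (2.4) gives $\langle g,q-z\rangle\le(d/r)\|z-q\|$ for all $z\in C$. Hence the convex sets
$$S:=\{(z-q,\langle g,q-z\rangle):z\in C\},\qquad Q:=\{(h,t)\in\mathsf E\times\mathbb R:t>(d/r)\|h\|\}$$
are disjoint and can be separated. The origin lies in $S$ and in the closure of $Q$, so $\beta=0$. Since $(0,1)\in Q$, we may scale $\phi$ to the form $\phi(h,t)=t-\langle v,h\rangle$.

Positivity of $\phi$ on $Q$ gives $\|v\|_*\le d/r$. Nonpositivity on $S$ gives $-g-v\in N_C(q)$. Thus $s(q)\le\|\nabla f(q)-g-v\|_*\le Lr+d/r$. ∎

## 3. Convex objectives

In this section $f$ is convex on $C$. The different regimes mostly correspond to different choices of $M$ in (2.5).

### 3.1. General convex objectives

**Theorem 3.1 (no distance bound).** *Fix $z\in C$, and put $B_k:=\|x_0-z\|+\sum_{j<k}r_j$ and $\omega_k:=Lr_k^2/2$. For $K\ge1$,*
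$$f(x_K)-f(z)\le\frac{B_0}{B_K}\bigl(f(x_0)-f(z)\bigr)+\sum_{k<K}\frac{B_{k+1}}{B_K}\,\omega_k.\tag{3.1}$$

*(a) If $\sum r_k=\infty$ and $\sum r_k^2<\infty$, then $f(x_k)\to f_\star\in[-\infty,\infty)$. If also $X_\star=\emptyset$, then $\|x_k\|\to\infty$.*

*(b) If $x_\star\in X_\star$, $R_0:=\|x_0-x_\star\|$, and $r_k=aK^{-2/3}$ for $k<K$ with $a>0$, then*
$$\Delta_K\le\frac{R_0\Delta_0}{R_0+aK^{1/3}}+\frac{La^2}{2K^{1/3}}.$$

*Proof.* Since $\|x_k-z\|\le B_k$, we may take $M=B_{k+1}$ in (2.5). It then says that $B_k(f(x_k)-f(z))$ increases by at most $B_{k+1}\omega_k$ at step $k$. Summing proves (3.1).

The weights $B_{k+1}/B_K$ are at most one, which gives (b). In (a), each weight tends to zero, so dominated convergence gives $\limsup f(x_K)\le f(z)$ for every $z\in C$. Any cluster point of $(x_k)$ is therefore a minimizer, which proves the last claim of (a). ∎

As in [1], inequality (3.1) holds without (2.1) for any sequence in $C$ such that $\|x_{k+1}-x_k\|\le r_k$ and $f(x_{k+1})\le f(u)+\omega_k$ for all $u$ feasible in (1.1), with arbitrary $\omega_k\ge0$. Indeed, convexity at $u=x_k+(r_k/M)(z-x_k)$ gives (2.5) with error $\omega_k$.

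### 3.2. A maximum principle gives the level-set rates

From here to the end of Section 3, let $X_\star\ne\emptyset$ and $D_k:=\operatorname{dist}(x_k,X_\star)$. We apply (2.5) with $z$ a minimizer nearest to $x_k$.

**Lemma 3.2 (gap-to-radius ratio).** *If $M\ge\max\{r_k,D_k\}$ and $\frac1{r_{k+1}}-\frac1{r_k}\le\frac1{2M}$, then*
$$\frac{\Delta_{k+1}}{r_{k+1}}\le\max\Bigl\{\frac{\Delta_k}{r_k},\,LM\Bigr\}.$$

*Proof.* Call the right side $b$ and put $t:=r_k/(2M)\le\frac12$. By (2.5), $\Delta_{k+1}/r_k\le(1-2t)b+tLM\le(1-t)b$. Multiply by $r_k/r_{k+1}\le1+t$. ∎

**Assumption 3.3 (level-set distance).** There is a finite $D$ such that $\operatorname{dist}(x,X_\star)\le D$ whenever $x\in C$ and $\Delta(x)\le\Delta_0$.

**Theorem 3.4 (three schedules).** *Let Assumption 3.3 hold and let $\Delta_0>0$.*

*(a) If $0<\varepsilon\le\min\{\Delta_0,LD^2\}$ and $r_k=\varepsilon/(LD)$, then*
$$\Delta_k\le\frac\varepsilon2+\Bigl(1-\frac{\varepsilon}{LD^2}\Bigr)^k\Bigl(\Delta_0-\frac\varepsilon2\Bigr)\le\Delta_0 .$$
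*Hence $\Delta_K\le\varepsilon$ for $K\ge(LD^2/\varepsilon)\ln(2\Delta_0/\varepsilon)$. A single step with $r_0=D$ gives $\Delta_1\le LD^2/2$.*

*(b) If $\tau:=\max\{2,2LD^2/\Delta_0\}$ and $r_k=2D/(k+\tau)$, then $\Delta_k\le\Delta_0$ and*
$$\Delta_k\le\frac{2\max\{\Delta_0,LD^2\}}{k+\tau}\qquad(k\ge0).\tag{3.2}$$
*If $D>0$ bounds the distance to $X_\star$ on all of $C$, then (3.2) also holds for the choice $\tau=2$, with any $\Delta_0\ge0$.*

*(c) Let $r_k=a\ell_k/(k+1)$, where $a>0$ and $\ell_k:=\ln(k+2)$. Put $\bar\Delta:=\Delta_0+\frac L2\sum_{j\ge0}r_j^2$ and $\bar D:=D\bar\Delta/\Delta_0$. Let $\bar k$ be the first index with $\ell_{\bar k}\ge2\bar D/a$ and $r_{\bar k}\le\bar D$. Then*
$$\Delta_K\le\max\Bigl\{La\bar D,\ \frac{(\bar k+1)\bar\Delta}{\ln(\bar k+2)}\Bigr\}\frac{\ln(K+2)}{K+1}\qquad(K\ge\bar k).$$

*Proof.* In (a) and (b) we have $r_k\le D$, so $M=D$ is allowed whenever $\Delta_k\le\Delta_0$. The claimed bounds are at most $\Delta_0$, so the bound at index $k$ justifies this choice at step $k$. The exception is the global case of (b), where $M=D$ is always allowed.

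(a) Here (2.5) reads $\Delta_{k+1}-\frac\varepsilon2\le(1-\frac{\varepsilon}{LD^2})(\Delta_k-\frac\varepsilon2)$, which we iterate. The single-step claim is (2.5) with $r=M=D$.

(b) The increments of $1/r_k$ equal $1/(2D)$. By Lemma 3.2,
$$\Delta_k/r_k\le\max\{\Delta_0/r_0,LD\}=\max\{\Delta_0,LD^2\}/D.$$

(c) By (2.2), $\Delta_k\le\bar\Delta$. We rescale toward a nearest minimizer $z$, as in [1]. With $t:=\Delta_0/\bar\Delta$, the point $z+t(x_k-z)$ has gap at most $\Delta_0$ and lies at distance $(1-t)D_k$ from $x_k$. Thus $D_k\le(1-t)D_k+D$, that is, $D_k\le\bar D$.

For $k\ge\bar k$ we have $r_k\le r_{\bar k}\le\bar D$ and
$$\frac1{r_{k+1}}-\frac1{r_k}\le\frac1{a\ell_k}\le\frac1{2\bar D}.$$
Lemma 3.2 with $M=\bar D$ gives $\Delta_K\le r_K\max\{\bar\Delta/r_{\bar k},L\bar D\}$, which is the claim. ∎

Richtárik and Qian ask whether radii that use no problem constant must lose the logarithm in (c). The proof above allows $\ell_k$ to be any positive, nondecreasing, unbounded sequence with $\sum r_k^2<\infty$, and gives $\Delta_K=O(\ell_K/K)$. For a bounded solution set, the factor can be removed altogether.

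**Corollary 3.5 (harmonic radii).** *If $X_\star$ is nonempty and bounded, then $r_k=a/(k+1)$ gives $\Delta_K=O(1/K)$ for every $a>0$.*

*Proof.* The set of points of $C$ at distance exactly $a/2$ from $X_\star$ is compact, so $\Delta\ge\delta$ on it for some $\delta>0$. By convexity, $\Delta\ge\delta$ also at all more distant points of $C$. Theorem 3.1(a) gives $\Delta_k\to0$, so eventually $\max\{r_k,D_k\}\le a/2$. From then on, Lemma 3.2 applies with $M=a/2$. ∎

This is an asymptotic statement, and its constant depends on the index from which $D_k\le a/2$ holds.

### 3.3. Strong convexity and power growth

**Theorem 3.6 (strong convexity).** *Suppose that, for some $0<\mu\le L$,*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2\qquad(x,y\in C).$$
*Let $U_0>0$ satisfy $U_0\ge\Delta_0$, and set*
$$\theta:=\min\Bigl\{1,\frac{2\mu}L\Bigr\},\quad\rho:=1-\theta+\frac{L\theta^2}{4\mu},\quad U_k:=\rho^kU_0,\quad r_k:=\theta\sqrt{\frac{U_k}{2\mu}}.$$
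*Then $\Delta_k\le U_k$ for all $k$. Here $\rho=1-\mu/L$ if $\mu\le L/2$, and $\rho=L/(4\mu)$ otherwise.*

*Proof.* Attainment is automatic because $f$ is coercive on $C$. Suppose $\Delta_k\le U_k$. Strong convexity and (2.4) give
$$\Delta_k+\tfrac\mu2D_k^2\le d_k\max\{1,D_k/r_k\}.$$
The left side is at least $\Delta_k$ and at least $D_k\sqrt{2\mu\Delta_k}$. Hence $d_k\ge\min\{\Delta_k,r_k\sqrt{2\mu\Delta_k}\}\ge\theta\Delta_k$. Now (2.2) gives $\Delta_{k+1}\le(1-\theta)U_k+\frac L2r_k^2=\rho U_k$. ∎

**Theorem 3.7 (power growth).** *Let $c>0$, $p\ge1$, and $U_0>0$ with $U_0\ge\Delta_0$. Suppose $\Delta(x)\ge c\operatorname{dist}(x,X_\star)^p$ whenever $x\in C$ and $\Delta(x)\le U_0$. Set*
$$M_k:=\Bigl(\frac{U_k}c\Bigr)^{1/p},\quad\theta_k:=\min\Bigl\{1,\frac{U_k}{LM_k^2}\Bigr\},\quad r_k:=\theta_kM_k,\quad U_{k+1}:=(1-\theta_k)U_k+\frac L2r_k^2.$$
*Then $\Delta_k\le U_k\to0$, and $x_k$ converges to some $x_\star\in X_\star$, with*
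$$\|x_k-x_\star\|\le\sum_{j\ge k}r_j\le2pM_k.$$

*Proof.* The choice of $\theta_k$ gives $0<U_{k+1}\le(1-\theta_k/2)U_k$. If $\Delta_k\le U_k$, then $D_k\le M_k$, and (2.5) gives $\Delta_{k+1}\le U_{k+1}$. By Bernoulli's inequality,
$$M_{k+1}\le(1-\theta_k/2)^{1/p}M_k\le M_k-r_k/(2p).$$
Summing proves the bound on $\sum_{j\ge k}r_j$, so $(x_k)$ converges in $C$. It also gives $r_k\to0$, which forces the decreasing sequence $U_k$ to tend to zero. The limit of $(x_k)$ is therefore a minimizer. ∎

**The three growth regimes.** Since $\theta_k=\min\{1,c^{2/p}U_k^{1-2/p}/L\}$ and $U_k\to0$, the rates are as follows.

- If $p=2$, then $U_{k+1}\le(1-\frac12\min\{1,c/L\})U_k$.
- If $p<2$, then eventually $\theta_k=1$ and $U_{k+1}=\frac L2(U_k/c)^{2/p}$, which is superlinear.
- If $p>2$, put $\xi:=1-2/p$ and $b:=c^{2/p}/(2L)$. Eventually $U_{k+1}=U_k(1-bU_k^\xi)$, so $U_{k+1}^{-\xi}\ge U_k^{-\xi}+\xi b$ and $U_k=O(k^{-p/(p-2)})$.

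## 4. Nonconvex objectives

We now drop convexity and impose Assumption 2.2.

### 4.1. Stationarity

**Theorem 4.1 (selected output).** *Run $K\ge1$ steps with constant radius $r$, and let $i$ minimize $d_k$ over $k<K$. Then*
$$s(x_{i+1})\le\frac{\Delta_0}{Kr}+\frac{3L}2r.$$
*For $r=a/\sqrt K$, this is $O(K^{-1/2})$.*

*Proof.* Summing (2.2) gives $d_i\le\Delta_0/K+Lr^2/2$. Apply (2.6). ∎

### 4.2. Prescribed radii under a constrained PL inequality

**Assumption 4.2 (constrained PL).** For some $\mu>0$, $s(x)^2\ge2\mu\Delta(x)$ for all $x\in C$.

No relation between $\mu$ and $L$ is required. Together with (2.6), this assumption gives, for every oracle call and every $\gamma\ge0$,
$$d\le\gamma Lr^2\quad\Longrightarrow\quad\Delta(q)\le\frac{(\gamma+1)^2L^2r^2}{2\mu}.\tag{4.1}$$

**Theorem 4.3 (linear convergence).** *Under Assumption 4.2, let $U_0>0$ satisfy $U_0\ge\Delta_0$, and set*
$$U_k:=\Bigl(\frac{3L}{3L+\mu}\Bigr)^kU_0,\qquad r_k:=\frac{\sqrt{2\mu U_{k+1}}}{3L}.$$
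*Then $\Delta_k\le U_k$ for all $k$.*

*Proof.* Suppose $\Delta_k\le U_k$. If $d_k\le2Lr_k^2$, then (4.1) gives $\Delta_{k+1}\le U_{k+1}$. Otherwise (2.2) gives $\Delta_{k+1}\le U_k-\frac32Lr_k^2=U_{k+1}$. ∎

### 4.3. One invariant for adaptive radii

**Algorithm 4.4 (radius halving [1]).** Choose $\hat r_0>0$. At $x_k$, call the oracle with $r=\hat r_k,\hat r_k/2,\dots$, and stop the run if $d=0$. Accept the first radius with $d\ge Lr^2$ as $r_k$, and its output as $x_{k+1}$. The *restarted* version sets $\hat r_{k+1}:=\hat r_0$. The *warm-started* version sets $\hat r_{k+1}:=2r_k$.

An update is *capped* if $r_k=\hat r_k$. For $0<\varepsilon<\Delta_0$, let $T$ be the first index with $\Delta_T\le\varepsilon$. Write $\log_2^+t:=\max\{\log_2t,0\}$ and
$$\hat\rho:=\frac{25L}{25L+\mu},\qquad m:=\Bigl\lceil\frac{\log(\Delta_0/\varepsilon)}{\log(1/\hat\rho)}\Bigr\rceil,\qquad C_{\rm rej}:=\frac{2L^2}\mu+\frac{3L}2 .$$

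**Theorem 4.5 (updates and oracle calls).**

*(a) If $s(x_k)=0$, the run stops on its first call at $x_k$. Otherwise it makes an update after finitely many calls, and*
$$\Delta_k-\Delta_{k+1}\ge\tfrac L2r_k^2.\tag{4.2}$$

*Under Assumption 4.2, a stop occurs only at a minimizer, and the following hold.*

*(b) In the restarted version, every uncapped update has $\Delta_{k+1}\le\hat\rho\Delta_k$, and $T\le\lfloor2\Delta_0/(L\hat r_0^2)\rfloor+m$.*

*(c) In the warm-started version, the number $k_{\rm cap}$ of initial consecutive capped updates is at most $\log_4(1+6\Delta_0/(L\hat r_0^2))$. Every update with $k\ge k_{\rm cap}$ has $\Delta_{k+1}\le\hat\rho\Delta_k$, so $T\le k_{\rm cap}+m$. The first $K\ge1$ updates use exactly*
$$N_K=2K-1+\log_2(\hat r_0/r_{K-1})$$
*calls. Moreover, $r_k\ge\min\{\hat r_0,\frac12\sqrt{\varepsilon/C_{\rm rej}}\}$ for $k<T$, and hence*
$$N_T\le2T-1+\log_2^+\Bigl(2\hat r_0\sqrt{C_{\rm rej}/\varepsilon}\Bigr).$$

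*Proof.* *The search.* If $s(x)=0$, then $-g$ lies in the closed cone $N_C(x)$, so $d=0$. Otherwise $\langle g,x-z\rangle>0$ for some $z\in C$, and (2.4) gives
$$d\ge\langle g,x-z\rangle\min\{1,r/\|z-x\|\}.$$
This is positive for every $r$ and at least $Lr^2$ for small $r$. The acceptance test and (2.2) give (4.2). Under Assumption 4.2, $s(x)=0$ implies $\Delta(x)=0$.

*The invariant.* We claim that every uncapped update satisfies
$$\Delta_{k+1}\le\frac{25L^2}{2\mu}r_k^2\qquad\text{and}\qquad\Delta_k\le4C_{\rm rej}\,r_k^2.\tag{4.3}$$
Let $q'$ and $d'$ belong to the rejected call at radius $2r_k$. That call optimizes over a larger ball, so $d_k\le d'<4Lr_k^2$. The first bound is (4.1) with $\gamma=4$. For the second, apply (2.3) and (4.1) to the rejected call, with $\gamma=1$:
$$\Delta_k\le\Delta(q')+d'+2Lr_k^2\le(8L^2/\mu+6L)\,r_k^2 .$$
In the warm-started version, a capped update doubles the previous radius while the gaps decrease, so it preserves (4.3). Thus (4.3) holds there for every update with $k\ge k_{\rm cap}$.

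*Updates.* The first bound in (4.3) and (4.2) give $\Delta_{k+1}\le(25L/\mu)(\Delta_k-\Delta_{k+1})$, that is, $\Delta_{k+1}\le\hat\rho\Delta_k$. Hence $m$ updates satisfying (4.3) suffice to reach accuracy $\varepsilon$.

The remaining updates are capped, and (4.2) gives $\sum_kr_k^2\le2\Delta_0/L$. In the restarted version, each of them contributes $\hat r_0^2$ to this sum. In the warm-started version, they contribute $\hat r_0^2(4^{k_{\rm cap}}-1)/3$ in total. This proves the bounds on $T$ and $k_{\rm cap}$.

*Calls.* With warm starts, each acceptance doubles the trial radius and each rejection halves it. Therefore $2r_{K-1}=\hat r_0\,2^{K-(N_K-K)}$, which is the formula for $N_K$. Finally, $r_k\ge\hat r_0$ for $k<k_{\rm cap}$, and (4.3) gives $\varepsilon<4C_{\rm rej}r_k^2$ for $k_{\rm cap}\le k<T$. ∎

**Remark 4.6 (PL on the initial level set).** We used PL at the rejected point $q'$ only to reproduce the constant of [1]. Applying (2.3) to the accepted call of an uncapped update gives instead
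$$\Delta_k\le\Bigl(\frac{25L^2}{2\mu}+\frac{9L}2\Bigr)r_k^2\le\frac{25}4C_{\rm rej}\,r_k^2 .$$
With this bound, the proof uses PL only at iterates. Theorem 4.5 therefore remains true if PL holds only on $\{x\in C:f(x)\le f(x_0)\}$, provided $C_{\rm rej}$ is multiplied by $25/16$. The bound on $N_T$ increases by at most $\log_2(5/4)<1$.

## 5. Conclusions

All the convergence guarantees in Table 1 of [1] follow from (2.4) and the quadratic model estimates. Duality enters only through the hyperplane that produces a normal vector in Corollary 2.5.

We have not determined whether Corollary 3.5 extends to unbounded solution sets under Assumption 3.3. Nor does this proof decide the question in [1] of whether the $O(K^{-1/3})$ rate can be improved without a distance bound.

## References

[1] P. Richtárik and X. Qian, *Broximal gradient descent in general norms: Convergence without Fejér monotonicity*, arXiv:2611.24645, 2026.

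[2] M. C. Ferris and S. K. Zavriev, *The linear convergence of a successive linear programming algorithm*, technical report, University of Wisconsin–Madison, 1996.

[3] P. Richtárik, K. Gruntkowska, and H. Li, *Broximal gradient descent: A projection-free sister of projected gradient descent*, arXiv:2605.08850, 2026.

[4] K. Gruntkowska and P. Richtárik, *Non-Euclidean broximal point method: A blueprint for geometry-aware optimization*, arXiv:2510.00823, 2025.

[5] D. Kovalev, *Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization*, arXiv:2503.12645, 2025.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[7] K. L. Chung, *On a stochastic approximation method*, Ann. Math. Statist., 25 (1954), pp. 463–483.

[8] L. Jiang, X. Li, A. Milzarek, and J. Qiu, *A generalized version of Chung's lemma and its applications*, arXiv:2406.05637, 2024.

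[9] J. N. Kolzenburg and P. Richtárik, *An adaptive short-step variant of BroxGD with linear convergence under quadratic growth*, arXiv:2611.11354, 2026.

[10] X. Qian and P. Richtárik, *Broximal gradient descent: A generalization beyond the constraints*, arXiv:2611.39762, 2026.

[11] Yu. Nesterov, *Universal gradient methods for convex optimization problems*, Math. Program., 152 (2015), pp. 381–404.

[12] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.
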